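# Tangent vectors, analytic arcs and error bounds at abnormal points in Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the zero set of finitely many real analytic equations in a Hilbert space, near a point and a direction where neither regularity nor 2-regularity is assumed. We require that the multipliers of small index give rise to Legendre forms. Under this condition, a direction is tangent to the zero set if and only if an analytic arc of solutions issues in this direction, and if and only if the equations can be solved in this direction up to a certain finite order. Moreover, a Hölder error bound holds near the direction. For the error bound the condition is exact: it is necessary and sufficient for the bound to hold for all analytic mappings with given first and second derivatives.

*Keywords:* Tangent vector; Abnormal point; Legendre form; Curve selection; Error bound; Łojasiewicz inequality

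## 1. Introduction

Let $X$ be a real Hilbert space, let $F:X\to\mathbf R^l$ be smooth, and let $\bar x$ be a point of
$$S=\{x\in X\mid F(x)=0\}.$$
A vector $d$ is *tangent* to $S$ at $\bar x$ if $\bar x+t_kd^k\in S$ for some $t_k\downarrow0$ and $d^k\to d$. These vectors form the *contingent cone* $T_S(\bar x)$. Optimality conditions and bifurcation theorems both depend on knowing this cone, so one wants to read it off the derivatives of $F$.

If $F'(\bar x)$ is onto, the Lyusternik theorem gives $T_S(\bar x)=\ker F'(\bar x)$. Otherwise $\bar x$ is called *abnormal*. Let $R$ and $P$ be the orthogonal projectors onto $\operatorname{im}F'(\bar x)$ and its complement, and set
$$\Phi(d)=F'(\bar x)d+\tfrac12PF''(\bar x)[d,d],\qquad T(\bar x)=\{d\in X\mid\Phi(d)=0\}.$$
Then $T_S(\bar x)\subset T(\bar x)$. A vector $d\in T(\bar x)$ is tangent if $\Phi'(d)$ is onto, a property known as *2-regularity* [5,14].

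Arutyunov and Izmailov [4] went beyond 2-regularity by means of the second-order theory of [2,3]. They attach to $d$ a cone of multipliers orthogonal to $\operatorname{im}\Phi'(d)$, selected by the index of a quadratic form. They prove that $d$ is tangent if this cone is empty or fails a second-order test. Their conditions are only sufficient, and leave the remaining directions undecided.

When $\dim X<\infty$ and $F$ is analytic, a complete answer is available. Tangent vectors are the directions of analytic arcs in $S$, and the Łojasiewicz inequality shows that approximate solutions of a sufficiently high order already detect them [7,9,10]. In infinite dimensions both statements fail, even for one polynomial equation.

**Example 1.1.** Let $X=\mathbf R\times\ell_2$, $x=(t,u)$, $\bar x=0$, $d=(1,0)$.

(a) For $F(x)=(u_1-t^2)^2+\sum_{j\ge1}(u_{j+1}/j-tu_j)^2$, the equation $F=0$ has the formal solution $u_j=(j-1)!\,t^{j+1}$. This sequence is not in $\ell_2$ for $t\ne0$. Hence $S=\{0\}$, and $d$ is not tangent.

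(b) For $F(x)=\sum_{j\ge1}(t-1/j)^2u_j^2+(|u|^2-t^4)^2$, the nonzero solutions are given by $t=1/j$, $u_j=\pm t^2$, and $u_i=0$ for $i\neq j$. Thus $d$ is tangent, but $S$ is countable.

Call a quadratic form *Legendre* if it is coercive on some closed subspace of finite codimension. In both examples $F''(0)$ is nonnegative but not Legendre. We show that, for any number of equations, such behavior can occur only when a multiplier of small index has a non-Legendre form.

Specifically, consider the vectors $\lambda\ne0$ orthogonal to $\operatorname{im}\Phi'(d)$ for which the form $\langle\lambda,PF''(\bar x)[\xi,\xi]\rangle$ is nonnegative on a closed subspace of $\ker\Phi'(d)$ of codimension at most $l-1$ in $X$. They make up the cone $\tilde{\mathcal Y}_{l-1}(\bar x;d)$ of [4], with its sign restriction dropped. The *Legendre condition in the direction $d$* requires each of these forms to be Legendre. It asks nothing of the other multipliers, and it holds automatically under 2-regularity or if $\dim X<\infty$. We prove the following for $d\in T(\bar x)\setminus\{0\}$.

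1. If the condition holds and $F\in C^4$, then tangency of $d$ is equivalent to the solvability of a system in finitely many unknowns (Theorem 4.1).
2. If the condition holds and $F$ is analytic, then tangency is equivalent to the existence of an analytic arc, of a formal arc, and of approximate solutions of a fixed finite order. A Hölder error bound also holds near $d$ (Theorem 4.2).
3. If the condition fails, then some polynomial mapping with the same first and second derivatives admits no Hölder error bound near $d$ (Theorem 5.1).

Thus the index threshold $l-1$ and the Legendre property give the exact second-order condition for the Łojasiewicz inequality in a given direction.

The usual infinite-dimensional form of that inequality is due to Simon [12] and requires a Fredholm Hessian; see also [8], and [11] for regular constraints. It does not apply to $|F|^2$, whose Hessian at a zero has finite rank. Estimates under 2-regularity are given in [6]. Closest to our approach is the work of Agrachev and Gauthier [1], who prove subanalyticity of sub-Riemannian distances by a finite-dimensional reduction when index estimates rule out the relevant abnormal multipliers. Here such multipliers are allowed, and the equations need not be weakly continuous. We borrow the use of penalties to obtain index bounds from [2,3], the rescaling of $F$ along $d$ from [4], and Simon's elimination argument from [12]. Deriving error bounds from a smooth variational principle follows [15]. The results of [4] hold in Banach spaces and are not contained in ours.

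Section 2 establishes the reduction to finite dimension, and Section 3 the error bound. Section 4 treats tangent vectors, and Section 5 proves the converse.

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for all inner products and norms. For a symmetric bilinear mapping $B$ with values in $\mathbf R^l$, the symbol $\lambda B$ denotes the form $\xi\mapsto\langle\lambda,B[\xi,\xi]\rangle$. The letter $C$ stands for constants that may change from line to line.

## 2. Reduction to finite dimension

We use three known results.

* *Stegall's principle* [13]. If $\varphi$ is continuous and bounded below on a closed ball of $X$, then there are arbitrarily small $p\in X$ such that $\varphi-\langle p,\cdot\rangle$ attains its minimum on this ball.
* *Curve selection* [9]. If $a$ is in the closure of a semianalytic set $M\subset\mathbf R^n$, then there is an analytic curve $\gamma$ with $\gamma(0)=a$ and $\gamma(s)\in M$ for small $s>0$.
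* *The gradient inequality* [7,9]. If $g$ is analytic near $a\in\mathbf R^n$ and $g(a)=0$, then $|g|^\beta\le C|g'|$ near $a$ for some $\beta\in[1/2,1)$.

Let $A:X\to\mathbf R^l$ be linear and $B:X\times X\to\mathbf R^l$ be symmetric bilinear, both continuous. Let $\Lambda(A,B)$ consist of all $\lambda\in(\operatorname{im}A)^\perp\setminus\{0\}$ such that $\lambda B\ge0$ on some closed subspace $L\subset\ker A$ with $\operatorname{codim}L\le l-1$ in $X$. The pair $(A,B)$ satisfies the *Legendre condition* if $\lambda B$ is Legendre for every $\lambda\in\Lambda(A,B)$.

In this section, $G:X\times\mathbf R^n\to\mathbf R^l$ is of class $C^2$ near the origin, $G(0,0)=0$, and the pair
$$A=G_x(0,0),\qquad B=G_{xx}(0,0)$$
satisfies the Legendre condition. Put $r=\operatorname{rank}A$ and $W=(\ker A)^\perp$.

**Lemma 2.1.** *There exist $\kappa\in(0,1]$ and a finite-dimensional subspace $E\supset W$ such that, with $Z=E^\perp$, each unit vector $\lambda\in(\operatorname{im}A)^\perp$ has at least one of the following properties:*

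(I) *$\lambda B\ge\kappa|\cdot|^2$ on $Z$;*

(II) *$\lambda B\le-\kappa|\cdot|^2$ on some subspace $V\subset E\cap\ker A$ of dimension $l-r$.*

**Proof.** If $\lambda\in\Lambda(A,B)$, then (I) holds for some $E$ and $\kappa$. Otherwise $\lambda B$ has at least $l-r$ negative squares on $\ker A$. Indeed, if it had fewer, the $\lambda B$-orthogonal complement in $\ker A$ of a maximal negative subspace could serve as $L$. So (II) holds for some $E$ and $\kappa$.

Both properties survive an enlargement of $E$. After halving $\kappa$, they also survive a small change of $\lambda$. Compactness of the unit sphere completes the proof. □

From now on we write $x=e+z$ with $e\in E$ and $z\in Z$.

Let $\Omega$ be the open set of those $\theta=(\mu,\lambda)\in\mathbf R\times\mathbf R^l$ for which $\mu|\cdot|^2+\lambda B$ is coercive on $Z$. Let $\Theta_0\subset\Omega$ be the compact set of unit vectors $\theta$ for which this form is at least $\kappa|\cdot|^2$ on $Z$. It contains $(1,0)$, and every unit vector $(\mu,\lambda)$ such that $\mu\ge0$ and $\lambda/|\lambda|$ satisfies (I). Fix a finite union of closed balls $\Theta\subset\Omega$ whose interior contains $\Theta_0$.

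Consider the equation in $z$
$$\Psi(e,z,t,\theta):=\mu z+G_z(e+z,t)^*\lambda=0.\tag{1}$$
Since $Z\subset\ker A$, it holds when $e$, $z$ and $t$ vanish. For small $e,z,t$, the mapping $\Psi$ is strongly monotone in $z$, uniformly for $\theta$ near $\Theta$. Hence (1) has a unique small solution $\hat z(e,t,\theta)$. This solution is of class $C^1$, and is analytic if $G$ is. Moreover, $\hat z(0,0,\theta)=0$, $\hat z(e,t,(1,0))=0$, and for all small $e,z,t$,
$$|z-\hat z(e,t,\theta)|\le C|\Psi(e,z,t,\theta)|.\tag{2}$$

**Theorem 2.1.** *Under the assumptions of this section, there exist $C,\delta>0$ with the following property. If $G(x^0,t)=0$ and $|x^0|,|t|\le\delta$, then there are $e\in E$ and $\theta\in\Theta$ such that the point $x=e+\hat z(e,t,\theta)$ satisfies*
$$G(x,t)=0,\qquad |x|\le C|x^0|.$$

We shall find $x$ by minimizing over the solution set the norm
$$\rho_\varepsilon(x)=|z|+\varepsilon|x|.$$
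This norm makes displacements in $E$ cheap, which will exclude multipliers of type (II). For $z\ne0$,
$$\rho_\varepsilon'(x)=\mu z+\varepsilon\frac e{|x|},\qquad\text{where}\quad\mu=\frac1{|z|}+\frac\varepsilon{|x|}.\tag{3}$$

**Lemma 2.2.** *Let $\varepsilon>0$ be sufficiently small. Suppose that $|x|,|t|,|p|\le\varepsilon$, that $z\neq0$, and that $\lambda\in\mathbf R^l$ satisfies*
$$\rho_\varepsilon'(x)+G_x(x,t)^*\lambda=p,\tag{4}$$
$$\rho_\varepsilon''(x)[h,h]+\langle\lambda,G_{xx}(x,t)[h,h]\rangle\ge0,\quad\forall h\in\ker G_x(x,t).\tag{5}$$
*Then $(\mu,\lambda)/|(\mu,\lambda)|\in\Theta$, with $\mu$ as in (3).*

**Proof.** Suppose that there are counterexamples $x_j,t_j,p_j,\lambda_j$ with $\varepsilon_j\to0$. Put $\nu_j=|(\mu_j,\lambda_j)|$, so that $\nu_j\ge1/|z_j|\to\infty$. Passing to a subsequence, let $(\mu_j,\lambda_j)/\nu_j\to(\mu,\lambda)$. This limit is not in $\Theta_0$. Since $\mu\ge0$, it follows that $\lambda\neq0$ and that $\lambda/|\lambda|$ does not satisfy (I).

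Dividing (4) by $\nu_j$ and using $|\rho'_{\varepsilon_j}|\le2$, we get $A^*\lambda=0$. Hence $\lambda/|\lambda|$ satisfies (II) with some subspace $V$.

The space $V\oplus W\oplus\mathbf Rz_j$ has dimension $l+1$. It therefore contains a unit vector
$$h_j=v_j+s_j\frac{z_j}{|z_j|}\in\ker G_x(x_j,t_j),\qquad v_j\in V\oplus W.$$
Pairing (4) with $h_j$ gives
$$s_j\mu_j|z_j|+\varepsilon_j\frac{\langle e_j,v_j\rangle}{|x_j|}=\langle p_j,h_j\rangle.$$
As $\mu_j|z_j|\ge1$, we obtain $|s_j|\le2\varepsilon_j$. Thus a subsequence of $h_j$ converges to a unit vector $v\in V\oplus W$. It satisfies $Av=0$, so $v\in V$.

The second derivative of $|z|$ vanishes in the radial direction. Therefore
$$\rho''_{\varepsilon_j}(x_j)[h_j,h_j]\le\varepsilon_j/|x_j|\le\varepsilon_j\nu_j.$$
Dividing (5) by $\nu_j$ and passing to the limit yields $\langle\lambda,B[v,v]\rangle\ge0$. This contradicts (II). □

**Proof of Theorem 2.1.** Fix $\varepsilon\le1$ so small that Lemma 2.2 applies and (2) holds for $|x|,|t|\le\varepsilon$. Put $\delta=\varepsilon^2/3$. If $x^0=0$, take $e=0$ and $\theta=(1,0)$. Otherwise put $\varrho=3|x^0|/\varepsilon\le\varepsilon$.

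By Stegall's principle, for each $k$ there is $p^k$ with $|p^k|\le1/k$ such that
$$\rho_\varepsilon(x)+k|G(x,t)|^2-\langle p^k,x\rangle$$
attains its minimum over the ball $|x|\le\varrho$ at some $x^k=e^k+z^k$. Comparison with $x^0$ gives
$$\rho_\varepsilon(x^k)+k|G(x^k,t)|^2\le2|x^0|+2\varrho/k.$$
Hence $G(x^k,t)\to0$, and $|x^k|<\varrho$ for large $k$. We may assume that $e^k\to e$.

If $\liminf|z^k|=0$, then $G(e,t)=0$, and we take $\theta=(1,0)$.

Otherwise, for large $k$, the first- and second-order conditions for an unconstrained minimum give (4) and (5) at $x^k$, with $\lambda^k=2kG(x^k,t)$. By Lemma 2.2, the normalized pairs $\theta^k$ lie in $\Theta$, and we may assume that $\theta^k\to\theta\in\Theta$. The $Z$-component of (4) shows that $|\Psi(e^k,z^k,t,\theta^k)|\le|p^k|\to0$. By (2), $z^k\to\hat z(e,t,\theta)$ in norm.

In both cases the limit is a zero of $G(\cdot,t)$ of norm at most $3|x^0|/\varepsilon$. □

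## 3. Error bounds

**Theorem 3.1.** *Let $G:X\to\mathbf R^l$ be analytic near $0$, let $G(0)=0$, and let $(G'(0),G''(0))$ satisfy the Legendre condition. Then there exist $C,\alpha>0$ such that*
$$\operatorname{dist}(x,G^{-1}(0))\le C|G(x)|^\alpha$$
*for all $x$ near $0$.*

**Proof.** We use the notation of Section 2, with no parameter $t$.

*Step 1.* We claim that there exist $c>0$, $\beta\in[1/2,1)$ and a neighborhood $U$ of $0$ with the following property. If $x\in U$, $G(x)\ne0$ and $\lambda=G(x)/|G(x)|$, then either
$$|G'(x)^*\lambda|\ge c|G(x)|^\beta,\tag{6}$$
or there is a unit vector $v$ such that
$$G'(x)v\in\mathbf R\lambda,\qquad\langle\lambda,G''(x)[v,v]\rangle\le-c.\tag{7}$$

We may assume that $|G|\le1$ on $U$. By compactness of the unit sphere $\Sigma\subset\mathbf R^l$, it suffices to treat pairs $(x,\lambda)$ near $(0,\lambda^0)$ for a fixed $\lambda^0\in\Sigma$. If $A^*\lambda^0\ne0$, then (6) is obvious. Otherwise Lemma 2.1 applies.

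Suppose that $\lambda^0$ satisfies (II). Since $\dim(V\oplus W)=l$, there is a unit vector $v\in V\oplus W$ with $G'(x)v\in\mathbf R\lambda$. As $(x,\lambda)\to(0,\lambda^0)$, every limit point $\bar v$ of such vectors satisfies $A\bar v\in\mathbf R\lambda^0\cap\operatorname{im}A=\{0\}$. Hence $\bar v\in V$, and (7) holds near $(0,\lambda^0)$ with $c=\kappa/2$.

Suppose that $\lambda^0$ satisfies (I). Define $\mathcal L(x,\lambda)=\langle\lambda,G(x)\rangle$ on $X\times\Sigma$. Write $\hat z=\hat z(e,(0,\lambda))$, and put
$$g(e,\lambda)=\mathcal L(e+\hat z,\lambda).$$
This is an analytic function on the finite-dimensional manifold $E\times\Sigma$ near $(0,\lambda^0)$, and it vanishes at that point.

For $\lambda=G(x)/|G(x)|$ we have $\mathcal L(x,\lambda)=|G(x)|$, and the derivative of $\mathcal L$ along $\Sigma$ is zero. Thus $\gamma:=|G'(x)^*\lambda|$ is the norm of the full gradient of $\mathcal L$. By (2), $|z-\hat z|\le C\gamma$. Since $\mathcal L_z$ vanishes at $\hat z$, it follows that
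$$|\mathcal L(x,\lambda)-g(e,\lambda)|\le C\gamma^2,\qquad|g'(e,\lambda)|\le C\gamma.$$
The gradient inequality for $g$ now gives
$$|G(x)|\le C\gamma^{1/\beta}+C\gamma^2\le C\gamma^{1/\beta},$$
which is (6).

*Step 2.* Let $M$ be a large constant. Suppose that $\sigma=|G(x^0)|>0$, and that the closed ball with center $x^0$ and radius $\varrho=M\sigma^{1-\beta}$ lies in $U$. We claim that this ball contains a point with $|G|\le\sigma/2$.

Suppose not. Choose $p$ with $|p|\le\sigma/(4\varrho)$ such that
$$|G(x)|+\sigma\varrho^{-2}|x-x^0|^2-\langle p,x-x^0\rangle$$
attains its minimum over the ball at some $x$. The values on the boundary exceed $\sigma$, which is the value at $x^0$, so $x$ is interior.

With $\lambda=G(x)/|G(x)|$, the first-order condition gives
$$|G'(x)^*\lambda|\le3\sigma/\varrho=3\sigma^\beta/M.$$
If $G'(x)v\in\mathbf R\lambda$, the second derivative of $|G|$ in the direction $v$ equals $\langle\lambda,G''(x)[v,v]\rangle$. For such unit vectors $v$, the second-order condition gives
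$$\langle\lambda,G''(x)[v,v]\rangle\ge-2\sigma/\varrho^2\ge-2/M^2.$$
Since $|G(x)|>\sigma/2$, both (6) and (7) fail once $M$ is large in terms of $c$. This proves the claim.

*Step 3.* Starting from $x^0$ close to $0$, apply Step 2 repeatedly, stopping if a zero is reached. The steps have lengths at most $M(2^{-k}|G(x^0)|)^{1-\beta}$, so all the balls stay in $U$. The iterates converge to a zero of $G$ within distance $C|G(x^0)|^{1-\beta}$ of $x^0$. □

## 4. Tangent vectors

Let $F$ be of class $C^4$ near $\bar x\in S$, and let $d\in T(\bar x)\setminus\{0\}$. For $v=d+\xi$, define
$$G(\xi,t)=\int_0^1RF'(\bar x+stv)v\,ds+\int_0^1(1-s)PF''(\bar x+stv)[v,v]\,ds.$$
This mapping is of class $C^2$ near $(0,0)$, and is analytic if $F$ is. By Taylor's formula,
$$F(\bar x+t(d+\xi))=(tR+t^2P)\,G(\xi,t),\qquad G(\xi,0)=\Phi(d+\xi).\tag{8}$$
Hence $G(0,0)=0$, $G_\xi(0,0)=\Phi'(d)$ and $G_{\xi\xi}(0,0)=PF''(\bar x)$. The Legendre condition in the direction $d$ is exactly the Legendre condition for this pair. When it holds, let $E$, $\Theta$ and $\hat z$ be the objects constructed in Section 2.

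**Theorem 4.1.** *Let $F\in C^4$ satisfy the Legendre condition in a direction $d\in T(\bar x)\setminus\{0\}$. Then $d\in T_S(\bar x)$ if and only if the finite-dimensional system*
$$G(e+\hat z(e,t,\theta),t)=0,\qquad e\in E,\quad t>0,\quad\theta\in\Theta,\tag{9}$$
*has solutions with $(e,t)$ arbitrarily close to $(0,0)$.*

**Proof.** By (8), $d$ is tangent if and only if $G$ has zeros $(\xi^k,t_k)\to(0,0)$ with $t_k>0$. Theorem 2.1 turns such zeros into solutions of (9). Conversely, solutions of (9) give such zeros, because $\hat z(e,t,\theta)\to0$ as $(e,t)\to0$, uniformly on $\Theta$. □

We say that $F$ admits a *Hölder error bound in the direction $d$* if, for some integer $N\geq 1$ and some $C,\delta>0$,
$$\operatorname{dist}(x,S)^N\le C|F(x)|\quad\text{for all }x=\bar x+t(d+\xi),\ \ 0<t\le\delta,\ \ |\xi|\le\delta.\tag{10}$$

**Theorem 4.2.** *Let $F$ be analytic near $\bar x$ and satisfy the Legendre condition in a direction $d\in T(\bar x)\setminus\{0\}$. Then (10) holds for some $N$. For this $N$, the following are equivalent:*

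(i) *$d\in T_S(\bar x)$;*

(ii) *for some $m\ge1$, the set $S$ contains an analytic arc $x(s)=\bar x+s^md+O(s^{m+1})$;*

(iii) *for some $m\ge1$, the equation $F=0$ has a formal solution $\bar x+s^md+\sum_{k>m}s^kx_k$ with $x_k\in X$;*

(iv) *$F(\bar x+t_kd^k)=o(t_k^N)$ for some $t_k\downarrow0$ and $d^k\to d$.*

**Proof.** The mapping $G$ also satisfies the Legendre condition in the joint variable $(\xi,t)$. Indeed, let $\lambda\in\Lambda(G'(0,0),G''(0,0))$, with subspace $L\subset X\times\mathbf R$. Intersecting $L$ with $X\times\{0\}$ shows that $\lambda\in\Lambda(\Phi'(d),PF''(\bar x))$. So the form of $\lambda$ is Legendre on $X$, and hence on $X\times\mathbf R$.

By Theorem 3.1, every small $(\xi,t)$ lies within $C|G(\xi,t)|^\alpha$ of a zero $(\xi',t')$ of $G$. By (8), the point $\bar x+t'(d+\xi')$ belongs to $S$, whatever the sign of $t'$. For $x=\bar x+t(d+\xi)$ with small $t>0$, we obtain
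$$\operatorname{dist}(x,S)\le C\big(t^{-2}|F(x)|\big)^\alpha.$$
Also $\operatorname{dist}(x,S)\le Ct$, because $\bar x\in S$. Together these give (10) for any integer $N\ge2+1/\alpha$.

Assume (i). By Theorem 4.1 and the compactness of $\Theta$, the semianalytic set (9) has a point $(0,0,\bar\theta)$ in its closure. Curve selection gives an analytic curve $(e(s),t(s),\theta(s))$ that starts at this point and satisfies (9) for small $s>0$. After an analytic change of parameter, $t(s)=s^m$. The curve $\xi(s)=e(s)+\hat z(e(s),s^m,\theta(s))$ is analytic and vanishes at $s=0$. Thus $x(s)=\bar x+s^m(d+\xi(s))$ is the arc required in (ii).

Clearly (ii) implies (iii). Truncating the series in (iii) at degree $mN$ gives (iv), with $t=s^m$. Finally, (iv) and (10) give $\operatorname{dist}(\bar x+t_kd^k,S)=o(t_k)$, which implies (i). □

Approximate arcs can be corrected to exact ones, with a loss of order that is linear.

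**Corollary 4.1.** *Under the assumptions of Theorem 4.2, let $\gamma(s)=\bar x+s^m(d+\xi(s))$ be an analytic arc with $\xi(0)=0$. Suppose that $F(\gamma(s))=O(s^n)$ for an integer $n>mN$. Then there are an integer $k\ge1$ and an analytic arc $x(\cdot)$ in $S$ such that $|x(\sigma)-\gamma(\sigma^k)|=O(\sigma^{kn/N})$ as $\sigma\downarrow0$.*

**Proof.** Put $\tilde G(\eta,s)=G(\xi(s)+\eta,s^m)$. Its first two derivatives in $\eta$ at the origin are those of $G$. By (10), for small $s>0$ the mapping $\tilde G(\cdot,s)$ has a zero with $|\eta|^{2N}\le Cs^{2(n-mN)}$. By Theorem 2.1 applied to $\tilde G$, it has such a zero of the form $\eta=e+\hat z(e,s,\theta)$, with a larger $C$. These conditions define a semianalytic set of triples $(e,s,\theta)$. Apply curve selection to it, and reparametrize so that $s=\sigma^k$. □

A single condition at $\bar x$ covers all directions at once.

**Corollary 4.2.** *Let $F$ be analytic near $\bar x\in S$, and let $(F'(\bar x),F''(\bar x))$ satisfy the Legendre condition. Then every nonzero tangent vector is the direction of an analytic arc in $S$. Moreover, for some $N$ and the Taylor polynomial $F_N$ of degree $N$ at $\bar x$,*
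$$T_S(\bar x)=\{d\mid F_N(\bar x+t_kd^k)=o(t_k^N)\ \text{for some }t_k\downarrow0,\ d^k\to d\}.$$

**Proof.** Let $d\in T(\bar x)\setminus\{0\}$ and $\lambda\in\Lambda(\Phi'(d),PF''(\bar x))$. Then $P\lambda\neq0$, since otherwise $\lambda$ would both lie in and be orthogonal to $\operatorname{im}F'(\bar x)$. Also $\ker\Phi'(d)\subset\ker F'(\bar x)$. Hence $P\lambda\in\Lambda(F'(\bar x),F''(\bar x))$, and Theorem 4.2 applies to every such $d$.

The formula follows from Theorem 3.1, applied to $F$ itself, with an integer $N\ge1/\alpha$. □

We next obtain an optimality criterion with no gap and no constraint qualification.

**Corollary 4.3.** *Let $f:X\to\mathbf R$ and $F$ be analytic near $\bar x\in S$, and let $f(\bar x)=0$. Suppose that $H=(f,F):X\to\mathbf R^{l+1}$ is such that $(H'(\bar x),H''(\bar x))$ satisfies the Legendre condition.*

(a) *The point $\bar x$ is a local minimizer of $f$ on $S$ if and only if no analytic arc in $S$ starting at $\bar x$ has $f<0$ for small positive values of its parameter.*

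(b) *If $\bar x$ is a strict local minimizer, then $|x-\bar x|^N\le Cf(x)$ for some $N$ and all $x\in S$ near $\bar x$. Moreover, the image under $H$ of any sufficiently small ball centered at $\bar x$ coincides near the origin with a compact subanalytic set.*

**Proof.** Let $\bar x=0$. For (a), apply Theorem 2.1 to $(f(x)+t,F(x))$, and then curve selection with $t>0$.

In (b), $0$ is an isolated zero of $H$. Theorem 3.1 gives $|x|^N\le C|H(x)|$ on a small ball, and this proves the first assertion.

Now apply Theorem 2.1 to $H(x)-t$ with $t\in\mathbf R^{l+1}$. Here $\hat z$ does not depend on $t$. For small $\delta'$, the set
$$K=\{e+\hat z(e,\theta)\mid|e|\le\delta',\ \theta\in\Theta\}$$
lies in the given ball. If $x$ is in the ball and $H(x)$ is small, then $x$ is small, so $H(x)\in H(K)$. Finally, $H(K)$ is an analytic image of a compact semianalytic set. □

**Example 4.1.** Let $X=H_0^1(0,1)$, let $g_1,\dots,g_l$ be analytic, and put
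$$F_1(x)=\int_0^1\big(\dot x^2+g_1(\tau,x)\big)d\tau,\qquad F_i(x)=\int_0^1g_i(\tau,x)\,d\tau,\quad i\ge2.$$
Suppose that every nontrivial linear combination of the functions $\partial_x^2g_i(\tau,\bar x(\tau))$, $i\ge2$, changes sign on $[0,1]$. Then $\lambda F''(\bar x)$ is Legendre for $\lambda_1>0$, and has infinite negative index for every other $\lambda\ne0$. So Corollary 4.2 applies, even if $F'(\bar x)=0$. The forms with $\lambda_1=0$ are compact, and hence are not Fredholm.

**Example 4.2.** Consider the control system $\dot y=g(y,u)$, $y(0)=y_0$, where $g$ is analytic in $y\in\mathbf R^l$ and polynomial of degree at most two in $u$. The endpoint constraint $F(u)=y(1)-y_1$ is analytic on $L_2$ near a feasible control $\bar u$. Up to a weakly continuous form, $\lambda F''(\bar u)$ equals $\int_0^1\mathcal H_{uu}[v,v]\,d\tau$, where $\mathcal H=\langle\psi,g\rangle$ and $\psi$ is the adjoint variable with $\psi(1)=\lambda$. Corollary 4.2 therefore applies whenever each multiplier in $\Lambda(F'(\bar u),F''(\bar u))$ satisfies the strengthened Legendre–Clebsch condition $\mathcal H_{uu}>0$ on $[0,1]$. The corank of $\bar u$ is arbitrary.

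## 5. Necessity of the Legendre condition

**Theorem 5.1.** *Let $F$ be of class $C^2$ near $\bar x\in S$, and suppose that the Legendre condition fails in a direction $d\in T(\bar x)\setminus\{0\}$. Then there is a polynomial mapping $\tilde F$ with the same value and the same first and second derivatives at $\bar x$, which has the following property. For some points $x_j\to\bar x$ with $(x_j-\bar x)/|x_j-\bar x|\to d/|d|$,*
$$|\tilde F(x_j)|=O(|x_j-\bar x|^n)\ \text{ for every }n,\qquad\operatorname{dist}(x_j,\tilde F^{-1}(0))\ge|x_j-\bar x|^{16}.$$

**Proof.** Let $\bar x=0$. Take $\lambda\in\Lambda(\Phi'(d),PF''(0))$ whose form is not Legendre, and let $L$ be the corresponding subspace.

*Step 1: reduction to $F'(0)=0$.* Let $J$ be a right inverse of $F'(0)$ on its image, and put
$$\chi(x)=x+\tfrac12JRF''(0)[x,x].$$
This is a local diffeomorphism with $\chi'(0)=I$. Let $\pi$ be the orthogonal projector onto $X_0=\ker F'(0)$. For a polynomial $h:X_0\to\operatorname{im}P$ of order at least three, set
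$$H(x)=F'(0)x+\tfrac12PF''(0)[x,x]+h(\pi x).$$
Then $H\circ\chi$ is a polynomial with the same first two derivatives at $0$ as $F$. The zeros of $H$ lie in $X_0$.

It therefore suffices to carry out the construction for $\tfrac12PF''(0)[x,x]$ on $X_0$, provided that we obtain a distance of order at least $|x_j|^{15}$. The number of equations and the codimension of $L$ both drop by $\operatorname{rank}F'(0)$, and $P\lambda\ne0$ replaces $\lambda$. So we may assume that $F'(0)=0$ and $|d|=1$.

*Step 2: coordinates.* Write $x=td+u$ with $u\perp d$. Put $A=F''(0)[d,\cdot]$, $r=\operatorname{rank}A$ and $q=\tfrac12\lambda F''(0)$. Then $Ad=0$ and $q(td+u)=q(u)$, so we may assume that $d\in L$.

Take components with respect to a basis of $\mathbf R^l$ that consists of a basis of $\operatorname{im}A$, followed by a basis of $(\operatorname{im}A)^\perp$ ending with $\lambda$. The components of $\tfrac12F''(0)[x,x]$ are then
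$$ta_i(u)+q_i(u)\quad(i\le r),\qquad q_i(u)\quad(r<i<l),\qquad q(u).$$
Here the $q_i$ are quadratic forms, and $a_1,\dots,a_r$ are independent linear forms that vanish on $L\cap d^\perp$.

Since $\operatorname{codim}L\le l-1$, we can extend these to independent linear forms $a_1,\dots,a_{l-1}$ on $d^\perp$ whose common kernel $L_0$ is contained in $L$. Let $W_0$ be the orthogonal complement of $L_0$ in $d^\perp$.

Put $t_j=2^{-j}$, $j\geq1$. The form $q$ is nonnegative on $L_0$ and is not Legendre. We can therefore choose, one at a time, orthonormal vectors $v_j\in L_0$ with $q(v_j)\le t_j^{12}$. Define
$$D=\sum_jt_j\langle\cdot,v_j\rangle v_j,\qquad b=\sum_jt_jv_j,\qquad c=\sum_jc_jv_j,$$
where the numbers $c_j\in[-t_j,t_j]$ will be chosen below. Note that $|b|,|c|\le1$.

Let $u_0$ be the projection of $u$ onto $L_0$. Put $n_i=1$ for $i\le r$ and $n_i=2$ otherwise, and set
$$\tilde F_i=t^{n_i}a_i(u)+q_i(u),\quad i<l,$$
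$$\tilde F_l=q(u)+t^2|(tI-D)u_0|^2+t^2\big(\langle b,u\rangle-t^{15}\big)^2+t^{24}\langle c,u\rangle.$$
All the added terms have order at least three.

*Step 3: elimination.* For $t>0$, write $u=t^{14}(\zeta+w)$ with $\zeta\in L_0$ and $w\in W_0$. The first $l-1$ equations become
$$a_i(w)+t^{14-n_i}q_i(\zeta+w)=0.$$
For small $t$ and $|\zeta|\le2$, the contraction principle gives a unique solution $w=\omega(t,\zeta)$ with $|w|\le1$, and $|\omega|\le Ct^{12}$. At this solution, $\tilde F_l=t^{28}\psi_c(t,\zeta)$, where
$$\psi_c=q(\zeta+\omega)+t^2g+t^{10}\langle c,\zeta\rangle,\qquad g(t,\zeta)=|(tI-D)\zeta|^2+(\langle b,\zeta\rangle-t)^2.$$
Note that $q(\zeta+\omega)\ge-Ct^{12}$ and $g(t_j,v_j)=0$.

Consider the sets
$$U_j=\{(t,\zeta)\mid|t-t_j|\le t_j/4,\ |\zeta-v_j|\le1/2\}.$$
On $U_j$, write $\zeta=\sigma v_j+\zeta'$ with $\zeta'\perp v_j$, so that $\sigma\ge1/2$. All eigenvalues of $D$ other than $t_j$ are at distance at least $t_j/4$ from $t$. Hence
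$$|t-t_j|\le2\sqrt g,\qquad|\zeta'|\le4\sqrt g/t_j.\tag{11}$$
Furthermore, $t_j|\sigma-1|\le|\langle b,\zeta\rangle-t|+|\zeta'|+|t-t_j|$. It follows that
$$|t-t_j|+|\zeta-v_j|\le Ct_j^{-2}\sqrt g\quad\text{on }U_j.\tag{12}$$

*Step 4: the choice of $c$.* Put $\epsilon_j=t_j^{\,j}$ and $m_j(c)=\inf_{U_j}\psi_c$. If $c_j=t_j$, then by (11), on $U_j$,
$$\psi_c\ge-Ct_j^{12}+\big(t^2g-4t^{10}\sqrt g/t_j\big)+t^{10}t_j/2\ge t_j^{11}/40-Ct_j^{12}.$$
Here we used that the expression in parentheses is at least $-4t^{18}/t_j^2$. If $c_j=-t_j$, then
$$\psi_c(t_j,v_j)\le Ct_j^{12}-t_j^{11}.$$
The constants depend on neither $j$ nor $c$. Thus there is $j_0$ such that, for $j\ge j_0$, we have $m_j(c)>\epsilon_j$ whenever $c_j=t_j$, and $m_j(c)<\epsilon_j$ whenever $c_j=-t_j$.

The set of vectors $c$ with $c_j=0$ for $j<j_0$ and $|c_j|\le t_j$ for $j\ge j_0$ is compact and convex. Map it to itself by replacing each $c_j$, $j\ge j_0$, with the projection of $c_j-m_j(c)+\epsilon_j$ onto $[-t_j,t_j]$. This map is continuous, so it has a fixed point by Schauder's theorem. By the sign conditions above, no coordinate of a fixed point is an endpoint of its interval. Hence we can fix $c$ so that
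$$\inf_{U_j}\psi_c=\epsilon_j>0,\qquad\forall j\ge j_0.\tag{13}$$

*Step 5: the points $x_j$.* Choose $(s_j,\zeta_j)\in U_j$ with $\psi_c(s_j,\zeta_j)\le2\epsilon_j$, and put
$$x_j=s_jd+s_j^{14}\big(\zeta_j+\omega(s_j,\zeta_j)\big).$$
Then $x_j/t_j$ is bounded and bounded away from zero, $x_j/|x_j|\to d$, and $|\tilde F(x_j)|\le C\epsilon_j$. The last estimate gives the first assertion.

At $(s_j,\zeta_j)$ we have $s_j^2g\le Ct_j^{10}$, so (12) gives $|s_j-t_j|+|\zeta_j-v_j|\le Ct_j^2$. Consequently, for large $j$, every point within distance $t_j^{15}$ of $x_j$ has coordinates $(t,\zeta,w)$ with $(t,\zeta)\in U_j$ and $|w|\le1$. If such a point were a zero of $\tilde F$, then $w=\omega(t,\zeta)$ and $\psi_c(t,\zeta)=0$, contrary to (13). Hence $\operatorname{dist}(x_j,\tilde F^{-1}(0))\ge t_j^{15}$. Discarding finitely many indices completes the proof. □

Theorems 4.2 and 5.1 combine into the following criterion.

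**Corollary 5.1.** *Fix $F(\bar x)=0$, $F'(\bar x)$, $F''(\bar x)$ and $d\in T(\bar x)\setminus\{0\}$. The following are equivalent:*

(i) *the Legendre condition holds in the direction $d$;*

(ii) *every analytic mapping with these data admits a Hölder error bound in the direction $d$;*

(iii) *every polynomial mapping with these data admits such a bound.*

We close with two remarks on the scope of these results. The necessity proved here concerns the error bound. Example 1.1 shows that the equivalences in Theorem 4.2 can fail without the Legendre condition, but we do not claim that they fail for all data violating it. Also, the integers $N$ and $m$ depend on the higher-order terms of $F$, as they already do for $F(x)=x_1^2-x_2^{2k+1}$ in the plane, and we give no estimates for them.

## References

[1] A. Agrachev, J.-P. Gauthier, On the subanalyticity of Carnot–Caratheodory distances, Ann. Inst. H. Poincaré Anal. Non Linéaire 18 (2001) 359–382.

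[2] A.V. Arutyunov, Optimality Conditions: Abnormal and Degenerate Problems, Kluwer Academic, Dordrecht, 2000.

[3] A.V. Arutyunov, Second-order conditions in extremal problems. The abnormal points, Trans. Amer. Math. Soc. 350 (1998) 4341–4365.

[4] A.V. Arutyunov, A.F. Izmailov, Tangent vectors to a zero set at abnormal points, J. Math. Anal. Appl. 289 (2004) 66–76.

[5] E.R. Avakov, Extremum conditions for smooth problems with equality-type constraints, USSR Comput. Math. Math. Phys. 25 (1985) 24–32.

[6] E.R. Avakov, Theorems on estimates in the neighborhood of a singular point of a mapping, Math. Notes 47 (1990) 425–432.

[7] E. Bierstone, P.D. Milman, Semianalytic and subanalytic sets, Publ. Math. IHÉS 67 (1988) 5–42.

[8] A. Haraux, M.A. Jendoubi, The Łojasiewicz gradient inequality in the infinite-dimensional Hilbert space framework, J. Funct. Anal. 260 (2011) 2826–2842.

[9] S. Łojasiewicz, Ensembles semi-analytiques, IHÉS, Bures-sur-Yvette, 1965.

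[10] Z.-Q. Luo, J.-S. Pang, Error bounds for analytic systems and their applications, Math. Programming 67 (1994) 1–28.

[11] F. Rupp, On the Łojasiewicz–Simon gradient inequality on submanifolds, J. Funct. Anal. 279 (2020) 108708.

[12] L. Simon, Asymptotics for a class of non-linear evolution equations, with applications to geometric problems, Ann. of Math. 118 (1983) 525–571.

[13] C. Stegall, Optimization of functions on certain subsets of Banach spaces, Math. Ann. 236 (1978) 171–176.

[14] A.A. Tretyakov, Necessary and sufficient conditions for optimality of p-th order, USSR Comput. Math. Math. Phys. 24 (1984) 123–127.

[15] Z. Wu, J.J. Ye, First-order and second-order conditions for error bounds, SIAM J. Optim. 14 (2003) 621–645.
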